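# ℓ₁-Robust Gaussian Kernel SDU Learning in Polynomial Time with Polylogarithmic Radius Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

SDU learning trains a binary classifier from similar pairs, dissimilar pairs and unlabeled points. Fast kernel methods make it adversarially robust by replacing the input-space attack with a feature-space ball. We show that this can shrink the robust radius by a factor proportional to the RKHS norm bound $B$, and that for $\ell_1$ attacks almost all of this loss is avoidable.

Consider the Gaussian kernel, known class priors $\pi_+\ne\pi_-$, and an $\ell_1$ radius $r$ at most the bandwidth. For every fixed $\alpha>0$ we give a polynomial-time algorithm with the following guarantee on every distribution. Its expected robust error at radius $r/O(\log^{1+\alpha}(4B/\varepsilon))$ is at most $\varepsilon$ plus the best robust hinge risk at radius $r$ among functions of norm at most $B$. It uses $O(B^2/(\varepsilon^2(\pi_+-\pi_-)^2))$ samples in any dimension. A second variant keeps any fixed fraction $1-\beta$ of the radius in quasi-polynomial time.

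Both classifiers are improper: they output the sign of a kernel function at a confident sparse neighbor of the test point. The analysis rests on a dimension-free Markov inequality for a weighted grid of sparse vectors.

## 1 INTRODUCTION

Class labels can be expensive or sensitive, while it is often easy to learn whether two examples share a class. Bao et al. (2018) showed that similar pairs and unlabeled points determine the classification risk. Shimada et al. (2021) added dissimilar pairs, which gives Similar-Dissimilar-Unlabeled (SDU) learning.

Classifiers trained in this way also face adversarial samples. The usual defense solves a minimax problem with a gradient attack in its inner loop (Madry et al., 2018). This is slow, and a failed attack certifies nothing. For kernel machines, Xu et al. (2009) enclosed the image of the perturbation set in a feature-space ball, on which the inner maximum has a closed form. Wu et al. (2021) turned this into a scalable algorithm, and Ribeiro et al. (2025) studied its statistical properties. Fan et al. (2024) brought it to SDU learning, with $\ell_1$, $\ell_2$ and $\ell_\infty$ perturbations, and analyzed convergence to a stationary point of the relaxed objective.

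These results do not show that an efficient learner can be nearly as robust as the best kernel classifier. The feature-space ball protects a function of norm $B$ and margin one only up to a radius of order $1/B$, even when the function is robust at radius one. Yadav et al. (2026) describe the relaxation as over-conservative and list adversarial training of kernel machines as an open problem. To our knowledge, every earlier polynomial-time guarantee loses a power of $B$ or of the dimension $d$ in the radius, even with full labels and $\ell_1$ attacks (Table 1).

**Table 1:** Guaranteed $\ell_1$ radius when a Gaussian kernel function of norm $B$ has zero robust hinge risk at radius $r\le1$. (The bandwidth is one; $L=\ln(4B/\varepsilon)$; $\alpha,\beta>0$ are fixed. The first five rows give what the standard analysis of each technique yields for this problem.)

| Technique | Radius | Time |
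|---|---|---|
| Feature-space ball (Xu et al., 2009; Fan et al., 2024) | $\min\{r,\Omega(1/B)\}$ | polynomial |
| Linearized attack (Yadav et al., 2026) | $\min\{r,\Omega(B^{-1/2})\}$ | polynomial |
| Randomized smoothing (Cohen et al., 2019; Yang et al., 2020) | $\Omega(r/d)$ | polynomial |
| Perturb-and-smooth (Ashtiani et al., 2023) | $(1-\beta)r$ | exponential in $d$ |
| Maurey net (Pisier, 1981) | $r$ | $d^{\mathrm{poly}(B/\varepsilon)}$ |
| **Variant I (Ours)** | $\Omega(r/L^{1+\alpha})$ | polynomial |
| **Variant II (Ours)** | $(1-\beta)r$ | $(2d+1)^{O(L^{2+\alpha})}$ |

Our approach changes the prediction rule. At a test point we inspect a grid of sparse neighbors, discount each score by a fixed weight, and follow the most confident one. The weights make the largest discounted score control every derivative of the local Taylor polynomial. Approximation errors then scale with that score instead of with $B$. Our contributions are as follows:

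1. For the Gaussian kernel, known unequal priors and $\ell_1$ radii up to the bandwidth, we give a polynomial-time SDU learner that competes with the globally optimal robust hinge risk. It loses a factor $O(L^{1+\alpha})$ in the radius, independently of the dimension (Theorem 4).

2. In the same setting we reduce the loss to $1/(1-\beta)$ in quasi-polynomial time. The time is polynomial when the radius is at most a fixed positive power of $\varepsilon/4B$. This extends to symmetric polytopes given by their vertices (Theorem 5). It also gives a polynomial-time approximation scheme for robustly realizable polynomial classifiers of fixed degree, from labeled data (Corollary 1).

3. We prove a Markov inequality on a grid of sparse vectors whose constant is nearly linear in the degree and independent of the dimension (Theorem 1). For the kernel functions and radii of item 1, we find the near-maximizers on this grid in polynomial time (Theorem 3).

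## 2 PRELIMINARY

This section fixes the data model and the robust objective.

### 2.1 Data Model of SDU Learning

Let $(x,y)\in\mathbb R^d\times\{\pm1\}$ have priors $\pi_\pm>0$ and class-conditional laws $p_\pm$. Put $\pi_c=\pi_+-\pi_-$, $\pi_S=\pi_+^2+\pi_-^2$ and $\pi_D=2\pi_+\pi_-$. A point of a similar pair, a point of a dissimilar pair and an unlabeled point have the laws
$$p_S=\frac{\pi_+^2p_++\pi_-^2p_-}{\pi_S},\qquad p_D=\frac{p_++p_-}{2},\qquad p_U=\pi_+p_++\pi_-p_- .$$
Suppose $\pi_c\neq0$, fix a balance parameter $\gamma\in[0,1]$, and set
$$a_{S,y}=\frac{y(1-\gamma)\pi_S\pi_y}{\pi_c},\qquad a_{D,y}=-\frac{y\pi_D(\pi_{-y}+\gamma\pi_y)}{\pi_c},\qquad a_{U,y}=\frac{y\gamma\pi_y}{\pi_c}.$$
These are the weights of the SDU risk of Shimada et al. (2021). Direct expansion gives
$$\sum_{o\in\{S,D,U\}}a_{o,y}\,p_o=\pi_y\,p_y,\qquad \sum_{o,y}|a_{o,y}|=\frac{1+2\gamma\pi_D}{|\pi_c|}\le\frac2{|\pi_c|}.\tag{1}$$

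### 2.2 Robust Objective of SDU Learning

We measure lengths in units of the bandwidth, so $k(x,x')=\exp(-\|x-x'\|_2^2/2)$. Let $\mathcal H$ be the RKHS of $k$.

A matrix $A\in\mathbb R^{d\times N}$ describes the attacker, who may add $A\theta$ for any $\theta$ in $\Delta=\{\theta\in\mathbb R^N:\|\theta\|_1\le1\}$. Let $r$ be the largest Euclidean norm of a column of $A$. The $\ell_1$ attack of radius $r$ is $A=rI$. Other choices give $\ell_1$ attacks in a Fourier or wavelet frame. A multiple of the incidence matrix of the pixel grid gives Wasserstein attacks in their flow form (Levine and Feizi, 2020).

The robust error of a classifier $h$ at relative radius $\rho$, and the best robust hinge risk at full radius, are
$$\mathrm{Err}_\rho(h)=\Pr\big[\exists\,\theta\in\rho\Delta:\ h(x+A\theta)\ne y\big],\qquad \mathrm{OPT}=\inf_{\|f\|_{\mathcal H}\le B}\mathbb E\max_{\theta\in\Delta}\big(1-yf(x+A\theta)\big)_+ .$$
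By (1), for $A=rI$ the expectation in OPT is the unrelaxed SDU minimax objective of Fan et al. (2024) with the hinge loss and the $\ell_1$ norm. Our goal is $\mathrm{Err}_\rho(h)\le\mathrm{OPT}+\varepsilon$ with $\rho$ as large as possible.

Throughout, $B\ge1$, $\varepsilon\in(0,1)$, $\tau=\varepsilon/2$ and $L=\ln(4B/\varepsilon)$. Running times count real arithmetic operations, including $\exp$ and $\ln$.

The *effective degree* $m$ is the least integer $m\ge2$ with
$$B\,(3r)^{m+1}\big/\sqrt{(m+1)!}\le\tau/100.\tag{2}$$
If $m>2$, minimality gives $m!<(3r)^{2m}(200B/\varepsilon)^2$. Hence $m\log m=O(L)$ when $r\le1$. Since $9^m/m!\le e^9$, we also have $m=O_c(1)$ when $r\le(\varepsilon/4B)^c$ for a fixed $c>0$.

## 3 PROPOSED METHOD

The inner maximization is NP-hard even with a large slack in the radius (Section 5). We therefore build from $f$ a different classifier, whose robustness can be certified, and train $f$ against that certificate.

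### 3.1 Sparse Neighbor Prediction

Fix an integer $q\ge1$. For an integer $K\ge2$ put
$$\mu=K^{-1/q}/31,\qquad \Lambda=124\,K^{1+2/q}(1+\ln K).$$
Let $K$ be the least such integer with $4^{K/q}>(1+\Lambda)^m$. Then $m\le K=O_q(m\log m)$.

For $-K\le j\le K$, define nodes and their barycentric weights by
$$t_j=\operatorname{sign}(j)\Big(\frac{|j|}K\Big)^{1+1/q},\qquad \Pi(t)=\prod_j(t-t_j),\qquad b_j=\Big|\frac{\Pi'(0)}{\Pi'(t_j)}\Big| .$$
Set $w_0=1$, and $w_j=\mu b_j$ for $j\ne0$. The factor $\mu$ is a charge for each modified coordinate.

Let $\Gamma=\{t_{-K},\dots,t_K\}^N$. For $v=(t_{j_1},\dots,t_{j_N})\in\Gamma$, put
$$w(v)=\prod_iw_{j_i},\qquad J(v)=\sum_i|j_i|,\qquad V=\{v\in\Gamma:J(v)\le K\}.$$
Every $v\in V$ is $K$-sparse. It also lies in $\Delta$, because $|t_j|\le|j|/K$.

For a scale $\beta\in(0,1]$, the discounted scores at a point $z$ are
$$s_z(v)=w(v)f(z+\beta Av),\qquad M(z)=\max_{v\in V}|s_z(v)| .$$
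If $M(z)\ge\tau/2$, the classifier $h_{f,\beta}(z)$ outputs the sign of $s_z(v)$ at the lexicographically first maximizer $v$. Otherwise it outputs $+1$. We call $v\in V$ *prominent at $z$* if $|s_z(v)|\ge\frac12\max\{M(z),\tau\}$.

### 3.2 Certificates from Sparse Perturbations

The nodes and weights are chosen to make the following inequality hold.

**Theorem 1.** *(Dimension-free Markov inequality) On polynomials of total degree at most $m$ in $N$ variables, $\|P\|_w=\max_{v\in V}w(v)|P(v)|$ is a norm, and*
$$\|\partial_iP\|_w\le\Lambda\|P\|_w\qquad(1\le i\le N).$$

It yields two certificates. Each evaluates $f$ only at sparse perturbations, yet covers all perturbations in a ball.

**Theorem 2.** *(Certificates) Let $\|f\|_{\mathcal H}\le B$, $x\in\mathbb R^d$ and $y\in\{\pm1\}$.*

*(a) Let $\beta=1$. Suppose that $yf(x+Av)\ge\tau$ for $v=0$ and for every $v$ prominent at $x$. Then $h_{f,1}(x+A\theta)=y$ whenever $\|\theta\|_1\le1/(10\Lambda)$.*

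*(b) Let $\beta\in(0,1)$, $n=\lceil40\Lambda^2/\beta^2\rceil$ and $Q=\Delta\cap\frac1n\mathbb Z^N$. Suppose that $yf(x+Av)\ge\tau$ for every $v\in Q$. Then $h_{f,\beta}(x+A\theta)=y$ whenever $\|\theta\|_1\le1-\beta$.*

Neither part asserts that $\operatorname{sign}f$ itself is robust. All proofs are in the appendix.

### 3.3 Stochastic Gradient Algorithm

#### 3.3.1 Searching for Prominent Neighbors

The grid $V$ can have quasi-polynomial size, but for $\beta=1$ we need not enumerate it. Because of the charge $\mu$, all but a small fraction of the support of a prominent vector forms a set that carries noticeable Taylor weight. There are few such sets, and $q$ rounds of listing them recover the whole support.

**Theorem 3.** *(Search) Let $\|A\|_{\mathrm{op}}\le1$ and $\beta=1$. Let $f$ be a given combination of $n_f$ kernel functions with $\|f\|_{\mathcal H}\le B$. For any $z$, a deterministic procedure $\mathrm{Search}(f,z)$ returns a subset of $V$ containing $0$ and all vectors prominent at $z$. It runs in time $\mathrm{poly}(n_f,d,N)\,(4B/\varepsilon)^{O_q(1)}$.*

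#### 3.3.2 Update Rule

The two variants differ in their test set $\mathcal T(f,x)$:

- **Variant I** takes $\beta=1$ and $\mathcal T(f,x)=\mathrm{Search}(f,x)$.
- **Variant II** takes $\beta\in(0,1)$ and $\mathcal T(f,x)=Q$.

We say that $f$ *fails* on $(x,y)$ if $yf(x+Av)<\tau$ for some $v\in\mathcal T(f,x)$. In that case let $G(f,x,y)=-y\,k(x+Av,\cdot)$ for the first such $v$. Otherwise let $G(f,x,y)=0$.

Labels are not observed, so we test each sampled point under both labels and combine the results with the SDU weights:
$$\xi_t=\sum_{o,y}a_{o,y}\,G(f_t,x_o,y),\qquad f_{t+1}=\mathrm{Proj}_B(f_t-\eta\,\xi_t).\tag{3}$$
Here $\mathrm{Proj}_B$ is the projection onto the ball of radius $B$ in $\mathcal H$, which is a rescaling.

### 3.4 Algorithm

Algorithms 1 and 2 give training and prediction. We call the method Sparse Neighbor Adversarial Training for SDU learning (SN-ATSDU).

**Algorithm 1** SN-ATSDU

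```
Set T = ⌈16B²/(π_c² ε²)⌉, η = B|π_c|/(2√T), f_1 = 0.
for t = 1,...,T do
    Draw fresh points x_S ~ p_S, x_D ~ p_D, x_U ~ p_U.
    Compute G(f_t, x_o, y) for o ∈ {S,D,U} and y ∈ {+1,−1}.
    Obtain f_{t+1} from Eq. (3).
end for
Return f = f_t for a uniformly random t ∈ {1,...,T}.
```

**Algorithm 2** $h_{f,\beta}(z)=\mathrm{Predict}(f,z)$

```
Let C = Search(f,z) in Variant I, and C = V in Variant II.
Let v be the lexicographically first maximizer of |s_z(v)| over C.
Return sign s_z(v) if |s_z(v)| ≥ τ/2, and +1 otherwise.
```

## 4 CONVERGENCE ANALYSIS

We now state the assumptions and the guarantees. Nothing is assumed about the laws $p_\pm$.

**Assumption 1.** *(Priors) The class priors are known and $\pi_c\ne0$.*

**Assumption 2.** *(Sampling) The learner can draw independent points from $p_S$, $p_D$ and $p_U$. One point from each fresh pair suffices.*

**Assumption 3.** *(Attack within the bandwidth) $\|A\|_{\mathrm{op}}\le1$. For the $\ell_1$ attack this means $r\le1$.*

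**Theorem 4.** *(Polynomial time) Fix $\alpha>0$ and let $q=\lceil5/\alpha\rceil$. Under Assumptions 1–3, Variant I uses $O(B^2/(\pi_c^2\varepsilon^2))$ samples and returns $f$ with*
$$\mathbb E\,\mathrm{Err}_\rho(h_{f,1})\le\mathrm{OPT}+\varepsilon,\qquad \frac1\rho=10\Lambda=O_\alpha(m^{1+\alpha})=O_\alpha(L^{1+\alpha}).$$
*Training, prediction and certification take time $\mathrm{poly}(d,N,1/|\pi_c|)\,(4B/\varepsilon)^{O_\alpha(1)}$.*

**Theorem 5.** *(Nearly the full radius) Fix $\alpha>0$, let $q=\lceil5/\alpha\rceil$, and let $\beta\in(0,1)$. Under Assumptions 1 and 2, for any $A$, Variant II uses the same number of samples and returns $f$ with*
$$\mathbb E\,\mathrm{Err}_{1-\beta}(h_{f,\beta})\le\mathrm{OPT}+\varepsilon .$$
*Training, prediction and certification take time*
$$\mathrm{poly}(d,B,1/\varepsilon,1/|\pi_c|)\,(2N+1)^{O_\alpha(m^{2+\alpha}/\beta^2)} .$$
*For fixed $\beta$, this is quasi-polynomial if $r\le1$. It is polynomial if $r\le(\varepsilon/4B)^c$ for a fixed $c>0$.*

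The expectations are over the samples and the returned index. For polynomial classifiers, the norm bound can be dropped in the realizable case.

**Corollary 1.** *(Polynomial classifiers) Fix a degree $m\ge2$ and $\beta\in(0,1)$. Suppose that some polynomial $P^*$ of degree at most $m$ almost surely satisfies $yP^*(x+A\theta)>0$ for all $\theta\in\Delta$. Then $\lceil\binom{d+m}m/\varepsilon\rceil$ labeled examples and one convex quadratic program of size $\mathrm{poly}(d,N,1/\varepsilon)$ yield a polynomial-time classifier $h$ with $\mathbb E\,\mathrm{Err}_{1-\beta}(h)\le\varepsilon$.*

**Remark 1.** *The proofs bound the probability that a clean test point is not certified, which is stronger than bounding the robust error. Theorem 4 also remains true if the maximum in OPT ranges only over $V$. Thus the comparator has to resist only perturbations $\theta$ with $O_\alpha(L)$ nonzero coordinates.*

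**Remark 2.** *For $A=rI$ with $r>1$, one can run Variant I with $A=I$ and lose another factor $r$. Let $j=\lceil10\ln(B/\varepsilon)\rceil$ and suppose $\min\{r,d\}\ge j$. By the reproducing property, the average of $yf$ over the cube $x+\{0,1\}^j\times\{0\}^{d-j}$ is at most $B((1+e^{-1/2})/2)^{j/2}\le\varepsilon$. Then $\mathrm{OPT}\ge1-\varepsilon$, and every classifier meets the guarantee. Hence, when $d\ge j$, a loss of $O_\alpha(L^{2+\alpha})$ suffices for every $\ell_1$ radius.*

## 5 COMPARISON WITH EXISTING METHODS

We report no experiments. Instead, two elementary propositions show what the existing approaches give up. In both, $A=I$.

The first concerns the feature-space relaxation. At radius $\rho$ its certificate is
$$yf(x)>\sqrt{2-2e^{-\rho^2/2}}\;\|f\|_{\mathcal H},$$
and its exact-kernel iterates are combinations of kernel functions centered at clean training points.

**Proposition 1.** *For every $B\ge24$ and all priors, there is a two-point distribution with $\mathrm{OPT}=0$ for which the following hold at radius $\rho=12/B$. No $f\in\mathcal H$ passes the feature-space certificate on both classes. Every combination $f$ of kernel functions centered at clean points has $\mathrm{Err}_\rho(\operatorname{sign}f)\ge\min\{\pi_+,\pi_-\}$.*

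On this distribution, with unequal priors, Theorem 4 gives expected error $\varepsilon$ at radius $\Omega(L^{-1-\alpha})$.

The second proposition concerns the inner problem of minimax training. It is a scaled form of the classical hardness of copositivity (Motzkin and Straus, 1965; Murty and Kabadi, 1987).

**Proposition 2.** *Let $f$ be $e^{-\|x\|_2^2/2}$ times a given quartic, with $\|f\|_{\mathcal H}\le B=\mathrm{poly}(d)$. It is NP-hard to distinguish the case that $f\ge1$ on $\Delta$ from the case that $f<0$ somewhere on $B^{-1/5}\Delta$.*

## 6 CONCLUSION

With known unequal priors and an $\ell_1$ radius up to the bandwidth, SDU data suffice to compete in polynomial time with the best robust hinge risk of a Gaussian kernel function. The price is an improper prediction rule and a nearly logarithmic factor in the radius. Quasi-polynomial time brings that factor arbitrarily close to one.

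We do not know whether polynomial time allows a constant factor at all such radii. The polynomial in Theorem 4 has a large degree, and we make no claim of practical speed. The method gives no comparable guarantee for $\ell_2$ or $\ell_\infty$ attacks.

## References

Alfarra, M., Pérez, J. C., Thabet, A., Bibi, A., Torr, P. H. S., and Ghanem, B. (2022). Combating adversaries with anti-adversaries. In *AAAI*.

Ashtiani, H., Pathak, V., and Urner, R. (2023). Adversarially robust learning with tolerance. In *ALT*.

Awasthi, P., Dutta, A., and Vijayaraghavan, A. (2019). On robustness to adversarial examples and polynomial optimization. In *NeurIPS*.

Bao, H., Niu, G., and Sugiyama, M. (2018). Classification from pairwise similarity and unlabeled data. In *ICML*.

Becker, L., Klein, O., Slote, J., Volberg, A., and Zhang, H. (2023). Dimension-free discretizations of the uniform norm by small product sets. *arXiv:2310.07926*.

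Berrut, J.-P. and Trefethen, L. N. (2004). Barycentric Lagrange interpolation. *SIAM Review*, 46(3).

Cohen, J., Rosenfeld, E., and Kolter, J. Z. (2019). Certified adversarial robustness via randomized smoothing. In *ICML*.

de Klerk, E., Laurent, M., and Parrilo, P. A. (2006). A PTAS for the minimization of polynomials of fixed degree over the simplex. *Theoretical Computer Science*, 361.

Fan, Y., Shi, W., Chang, Y., and Gu, B. (2024). Fast and adversarial robust kernelized SDU learning. In *AISTATS*.

Goldreich, O. and Levin, L. A. (1989). A hard-core predicate for all one-way functions. In *STOC*.

Kushilevitz, E. and Mansour, Y. (1993). Learning decision trees using the Fourier spectrum. *SIAM Journal on Computing*, 22(6).

Levine, A. and Feizi, S. (2020). Wasserstein smoothing: Certified robustness against Wasserstein adversarial attacks. In *AISTATS*.

Madry, A., Makelov, A., Schmidt, L., Tsipras, D., and Vladu, A. (2018). Towards deep learning models resistant to adversarial attacks. In *ICLR*.

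Montasser, O., Hanneke, S., and Srebro, N. (2021). Adversarially robust learning with unknown perturbation sets. In *COLT*.

Motzkin, T. S. and Straus, E. G. (1965). Maxima for graphs and a new proof of a theorem of Turán. *Canadian Journal of Mathematics*, 17.

Murty, K. G. and Kabadi, S. N. (1987). Some NP-complete problems in quadratic and nonlinear programming. *Mathematical Programming*, 39.

Natarajan, N., Dhillon, I. S., Ravikumar, P., and Tewari, A. (2013). Learning with noisy labels. In *NeurIPS*.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique.

Ribeiro, A. H., Vävinggren, D., Zachariah, D., Schön, T. B., and Bach, F. (2025). Kernel learning with adversarial features: Numerical efficiency and adaptive regularization. In *NeurIPS*.

Shimada, T., Bao, H., Sato, I., and Sugiyama, M. (2021). Classification from pairwise similarities/dissimilarities and unlabeled data via empirical risk minimization. *Neural Computation*, 33(5).

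Steinwart, I., Hush, D., and Scovel, C. (2006). An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Transactions on Information Theory*, 52(10).

Wu, H., Hu, Z., and Gu, B. (2021). Fast and scalable adversarial training of kernel SVM via doubly stochastic gradients. In *AAAI*.

Xu, H., Caramanis, C., and Mannor, S. (2009). Robustness and regularization of support vector machines. *Journal of Machine Learning Research*, 10.

Yadav, R. K., Ghosh, T., Ahir, S., Pandit, P., and Bhagoji, A. (2026). Adversarial robustness of kernel machines: A comprehensive analysis. *arXiv:2611.07474*.

Yang, G., Duan, T., Hu, J. E., Salman, H., Razenshteyn, I., and Li, J. (2020). Randomized smoothing of all shapes and sizes. In *ICML*.

Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. In *ICML*.

# Supplementary Material

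Part A discusses related work and the tools that we borrow. Parts B, C and D prove Theorems 1, 2 and 3. Part E proves the learning guarantees, and Part F proves the two propositions.

## A RELATED WORK

### A.1 Adversarial Training

The closest earlier work is that of Awasthi et al. (2019). They measure the price of efficiency by a loss in radius, and turn a procedure that either attacks or certifies into a learner. They obtain a loss of $O(\sqrt{\log d})$ for quadratic classifiers under $\ell_\infty$ attacks, and prove hardness results for proper learning.

Ashtiani et al. (2023) formalize comparison against a slightly larger radius. Montasser et al. (2021) drive online learners with an attack oracle. Moving a test point toward higher confidence has been used as an empirical defense (Alfarra et al., 2022).

Our update combines the regret bound of Zinkevich (2003) with unbiased gradients from weak labels, as Natarajan et al. (2013) did for label noise. That step is standard. The new ingredients are the weighted grid, its certificates and its search.

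### A.2 Sparse Approximation of Polynomials

Sparse grids approximate the minimum of a fixed-degree polynomial on the simplex up to a fraction of its range (de Klerk et al., 2006). In our setting the range can be of order $B$ while the margin is one. Theorem 2(b) uses Maurey's sampling argument (Pisier, 1981), but measures the error against $M(z)$.

Becker et al. (2023) prove dimension-free discretization inequalities on the polydisc, with constants exponential in the degree. Theorem 1 instead bounds derivatives in a weighted norm. It starts from the barycentric differentiation formula (Berrut and Trefethen, 2004).

Lemma 3 adapts the prefix search of Goldreich and Levin (1989) and Kushilevitz and Mansour (1993).

## B PROOF OF THEOREM 1

**Lemma 1.** *For $j\ne0$ we have $b_j\le4^{-(|j|-1)/q}$. Consequently $w_j\le\mu$ for $j\neq0$, and $0<w(v)\le4^{-J(v)/q}$ on $\Gamma$.*

*Proof.* By symmetry, take $j\ge1$. Since $\Pi(t)=t\prod_{i=1}^K(t^2-t_i^2)$,
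$$\frac1{b_j}=2\prod_{1\le i\le K,\ i\ne j}\big|1-(j/i)^{2+2/q}\big| .$$
For $i>j$ the factor is at least $1-(j/i)^2$. For $i<j$ it is at least $(j/i)^{2/q}((j/i)^2-1)$. Moreover,
$$2\prod_{i\ne j}\big|1-(j/i)^2\big|=\frac{(K-j)!\,(K+j)!}{(K!)^2}\ge1,\qquad \prod_{i<j}\frac ji=\frac{j^j}{j!}\ge2^{j-1}.$$
Thus $1/b_j\ge4^{(j-1)/q}$. The other claims follow because $\mu\le4^{-1/q}$. □

*Proof of Theorem 1.* Let $\|P\|_\Gamma=\max_{v\in\Gamma}w(v)|P(v)|$. This is a norm, since $\Gamma$ has $2K+1>m$ nodes in each coordinate.

**Step 1: one variable.** For $p$ of degree at most $2K$, differentiating the Lagrange formula gives
$$p'(t_j)=\sum_{l\ne j}\frac1{t_j-t_l}\Big(p(t_j)+\frac{\Pi'(t_j)}{\Pi'(t_l)}\,p(t_l)\Big).$$
We have $w_j|\Pi'(t_j)/\Pi'(t_l)|=w_jb_l/b_j\le b_l\le w_l/\mu$. Consecutive nodes are at least $K^{-1-1/q}$ apart, so
$$\sum_{l\ne j}|t_j-t_l|^{-1}\le2K^{1+1/q}(1+\ln K).$$
Therefore
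$$w_j|p'(t_j)|\le\frac2\mu\cdot2K^{1+1/q}(1+\ln K)\max_lw_l|p(t_l)|=\Lambda\max_lw_l|p(t_l)| .$$

**Step 2: many variables.** Fix all coordinates except the $i$-th. Since $w$ is a product, Step 1 gives $\|\partial_iP\|_\Gamma\le\Lambda\|P\|_\Gamma$. Hence $\partial_\theta=\sum_i\theta_i\partial_i$ has operator norm at most $\Lambda\|\theta\|_1$.

**Step 3: the maximum is attained in $V$.** Let $P\ne0$ and $v\in\Gamma\setminus V$, and put $u=J(v)/K>1$. Then $\|v\|_1\le u$. Since $w(0)=1$, Taylor's formula and Bernoulli's inequality give
$$|P(v)|\le\sum_{l=0}^m\frac{|(\partial_v^lP)(0)|}{l!}\le(1+\Lambda u)^m\|P\|_\Gamma\le(1+\Lambda)^{mu}\|P\|_\Gamma .$$
By Lemma 1 and the choice of $K$,
$$w(v)|P(v)|\le\big(4^{-K/q}(1+\Lambda)^m\big)^u\|P\|_\Gamma<\|P\|_\Gamma .$$
Thus $\|P\|_w=\|P\|_\Gamma$, and Step 2 completes the proof. □

## C PROOF OF THEOREM 2

**Lemma 2.** *Let $\|f\|_{\mathcal H}\le B$, and let $P_z$ be the degree-$m$ Taylor polynomial at $0$ of $\theta\mapsto f(z+A\theta)$. Then $|f(z+A\theta)-P_z(\theta)|\le\tau/100$ whenever $\|\theta\|_1\le2$.*

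*Proof.* The Fourier representation of $\mathcal H$ gives $f(x)=\mathbb E[F(\omega)e^{i\langle\omega,x\rangle}]$, where $\omega\sim\mathcal N(0,I)$ and $\mathbb E|F|^2=\|f\|_{\mathcal H}^2$. Let $l=m+1$. Since $\|A\theta\|_2\le2r$, the Cauchy–Schwarz inequality gives
$$\Big|\frac{d^l}{dt^l}f(z+tA\theta)\Big|\le B(2r)^l\sqrt{(2l-1)!!}\le B(3r)^l\sqrt{l!},$$
where we used $(2l-1)!!\le2^l\,l!$. Divide by $l!$ and apply (2). □

On polynomials, translation by $\theta$ is the operator $e^{\partial_\theta}$. All operator norms below refer to $\|\cdot\|_w$. By Theorem 1, $\|\partial_\theta\|\le\Lambda\|\theta\|_1$.

### C.1 Proof of Part (a)

Write $M=M(x)$. The hypothesis at $v=0$ gives $M\ge\tau$. Prominent vectors have $ys_x(v)>0$, and all others have $|s_x(v)|<M/2$. Maximizers are prominent, so
$$\max_{v\in V}ys_x(v)=M,\qquad\min_{v\in V}ys_x(v)>-M/2 .$$

Let $z=x+A\theta$ with $\|\theta\|_1\le1/(10\Lambda)$. Lemma 2 gives $\|P_x\|_w\le1.01M$, and Theorem 1 gives $\|e^{\partial_\theta}-I\|\le e^{0.1}-1$. Applying Lemma 2 at $v$ and at $v+\theta$, we obtain for every $v\in V$
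$$|s_z(v)-s_x(v)|\le(e^{0.1}-1)\cdot1.01M+0.02\tau\le M/7 .$$
Thus $\max_vys_z(v)\ge6M/7$, while $\min_vys_z(v)>-9M/14$. It follows that $M(z)\ge\tau/2$ and that every maximizer of $|s_z|$ has sign $y$. □

### C.2 Proof of Part (b)

Let $z=x+A\theta$ with $\|\theta\|_1\le1-\beta$. Write $M=M(z)$ and $P(v)=P_z(\beta v)$. Lemma 2 gives $\|P\|_w\le M+\tau/100$.

**Step 1: sparsify a neighbor.** Fix $v\in V$ and put $u=\theta+\beta v\in\Delta$. Let $X_1,\dots,X_n$ be i.i.d. vectors in $\{0,\pm e_1,\dots,\pm e_N\}$ with mean $u$. Their average $\bar X$ lies in $Q$. Put $\zeta_l=(X_l-u)/(\beta n)$. Then
$$\mathbb E\zeta_l=0,\qquad\|\zeta_l\|_1\le\frac2{\beta n},\qquad \bar X-\theta=\beta\Big(v+\sum_l\zeta_l\Big).$$
With $W=\mathbb E\,e^{\partial_{\zeta_1}}$, independence gives $\mathbb EP_z(\bar X-\theta)=(W^nP)(v)$.

**Step 2: bound the error relative to $M$.** Let $b=2\Lambda/(\beta n)\le1$. The linear term of $W$ vanishes, so $\|W-I\|\le e^b-1-b\le b^2$. Since $nb^2\le0.1$, we get $\|W^n-I\|\le e^{0.1}-1$.

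Now apply Lemma 2 at $\beta v$ and at $\bar X-\theta$, which both have $\ell_1$ norm at most $2$. This gives
$$\big|w(v)\,\mathbb Ef(x+A\bar X)-s_z(v)\big|\le(e^{0.1}-1)(M+\tau/100)+0.02\tau\le0.11M+0.03\tau .$$

**Step 3: conclude.** By the hypothesis, every $v\in V$ satisfies
$$ys_z(v)\ge w(v)\tau-0.11M-0.03\tau .$$
At $v=0$ this gives $1.11M\ge0.97\tau$, so $M\ge\tau/2$. Hence $ys_z(v)\ge-0.17M>-M$ for all $v\in V$, and every maximizer of $|s_z|$ has sign $y$. □

## D PROOF OF THEOREM 3

Write $f=\sum_ac_ak(x_a,\cdot)$. For a center $z'\in\mathbb R^d$, define
$$g(\theta)=e^{\|A\theta\|_2^2/2}f(z'+A\theta)=\sum_a\tilde c_a\,e^{\langle\phi_a,\theta\rangle}=\sum_{\nu\in\mathbb N^N}g_\nu\frac{\theta^\nu}{\sqrt{\nu!}},$$
where
$$\tilde c_a=c_ak(x_a,z'),\qquad \phi_a=A^\top(x_a-z'),\qquad g_\nu=\sum_a\tilde c_a\frac{\phi_a^\nu}{\sqrt{\nu!}} .$$
For $S\subseteq[N]$, let $g_S$ be the part of the series with $\operatorname{supp}\nu=S$, and let $\mathcal E(S)=\sum_{\operatorname{supp}\nu=S}g_\nu^2$. By the Cauchy–Schwarz inequality,
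$$g_S(\theta)^2\le e\,\mathcal E(S)\qquad(\theta\in\Delta).\tag{4}$$
Call $S$ *heavy at $z'$* if $\mathcal E(S)\ge\lambda:=4^{-K-3}\tau^2$.

**Lemma 3.** *At any center there are at most $B^2/\lambda$ heavy sets. They can be listed in time $\mathrm{poly}(n_f,d,N)\,B^2/\lambda$.*

*Proof.* Each $(A^\top)^{\otimes l}$ is a contraction, so
$$\sum_S\mathcal E(S)=\sum_{l\ge0}\frac1{l!}\Big\|\sum_a\tilde c_a\phi_a^{\otimes l}\Big\|^2\le\sum_{a,a'}\tilde c_a\tilde c_{a'}e^{\langle x_a-z',\,x_{a'}-z'\rangle}=\|f\|_{\mathcal H}^2\le B^2 .$$
For $S\subseteq[i]$, let $\mathcal E_i(S)$ be the sum of $\mathcal E(S')$ over all $S'$ with $S'\cap[i]=S$. It has the closed form
$$\mathcal E_i(S)=\sum_{a,a'}\tilde c_a\tilde c_{a'}\prod_{l\in S}\big(e^{\phi_{a,l}\phi_{a',l}}-1\big)\prod_{l>i}e^{\phi_{a,l}\phi_{a',l}} .$$
Start from the empty set. For $i=1,\dots,N$, replace each current set $S$ by $S$ and $S\cup\{i\}$, and keep those with $\mathcal E_i\ge\lambda$. At most $B^2/\lambda$ sets survive each level, and no prefix of a heavy set is discarded. Finally, $\mathcal E_N=\mathcal E$. □

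Write $v_S$ for the vector that equals $v$ on $S$ and is zero elsewhere.

**Lemma 4.** *Let $v$ be prominent at $z$. Let $\emptyset\ne Z\subseteq\operatorname{supp}v$ and $u=v-v_Z$. Then some $S\subseteq Z$ with $|Z\setminus S|\le30\mu|Z|$ is heavy at $z+Au$.*

*Proof.* Take $z'=z+Au$. Then
$$|g(v_Z)|\ge|f(z+Av)|\ge\frac{\max\{M(z),\tau\}}{2w(v)}\ge\frac\tau2 .$$
For $S'\subseteq Z$ we have $u+v_{S'}\in V$, and Lemma 1 gives $w(v)\le\mu^{|Z\setminus S'|}w(u+v_{S'})$. Since $\|Av_{S'}\|_2\le1$,
$$|g(v_{S'})|\le\sqrt e\,\mu^{|Z\setminus S'|}\frac{M(z)}{w(v)}\le4\mu^{|Z\setminus S'|}|g(v_Z)| .$$
Also $g(v_{S'})=\sum_{S\subseteq S'}g_S(v_Z)$. Möbius inversion therefore gives, for $S\subseteq Z$,
$$|g_S(v_Z)|\le\sum_{S'\subseteq S}|g(v_{S'})|\le4\mu^{|Z\setminus S|}(1+\mu)^{|S|}|g(v_Z)| .$$

Sum this bound over the sets with $l=|Z\setminus S|>30\mu|Z|$. For each $l$ there are at most $(e|Z|/l)^l$ such sets, and $(1+\mu)^{|S|}\le e^{l/30}$. Their total is at most
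$$4|g(v_Z)|\sum_{l\ge1}\big(e^{31/30}/30\big)^l\le\tfrac12|g(v_Z)| .$$
The other sets number at most $2^K$. Hence one of them satisfies
$$|g_S(v_Z)|\ge2^{-K-1}|g(v_Z)|\ge2^{-K-2}\tau .$$
By (4), this set is heavy. □

*Proof of Theorem 3.* The procedure starts with the list $\{0\}$ and performs $q$ rounds. In a round, for each $u$ listed at the start of that round, it finds the heavy sets $S$ at $z+Au$ that are disjoint from $\operatorname{supp}u$. For each such $S$, it adds all vectors of $V$ of the form $u+u'$ with $\operatorname{supp}u'=S$.

Let $v$ be prominent, and recall that $|\operatorname{supp}v|\le K$. By Lemma 4 and induction, after $i$ rounds the list contains $v-v_Z$ for some $Z\subseteq\operatorname{supp}v$ with $|Z|\le(30\mu)^iK$. Since $(30\mu)^qK=(30/31)^q<1$, the final list contains $v$.

Each pair $(u,S)$ contributes at most $2^{|S|}\binom K{|S|}\le3^K$ vectors. By Lemma 3, the final list has size at most $(1+3^KB^2/\lambda)^q$. Since $r\le\|A\|_{\mathrm{op}}\le1$, we have $K=O_q(m\log m)=O_q(L)$. So the size is $(4B/\varepsilon)^{O_q(1)}$, and the time bound follows. □

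## E CONVERGENCE ANALYSIS

Let $\mathrm{Fail}(f)$ be the probability that $f$ fails on a clean labeled example $(x,y)$.

**Lemma 5.** *In either variant, the output $f$ of Algorithm 1 satisfies $\mathbb E\,\mathrm{Fail}(f)\le\mathrm{OPT}+\varepsilon$.*

*Proof.* Fix $f^*$ with $\|f^*\|_{\mathcal H}\le B$, and put $\ell^*(x,y)=\max_{\theta\in\Delta}(1-yf^*(x+A\theta))_+$.

By (1), $\|\xi_t\|_{\mathcal H}\le2/|\pi_c|$. Projection does not increase the distance to $f^*$, so
$$\|f_{t+1}-f^*\|_{\mathcal H}^2\le\|f_t-f^*\|_{\mathcal H}^2-2\eta\langle\xi_t,f_t-f^*\rangle+4\eta^2/\pi_c^2 .$$
Summing over $t$ gives
$$\frac1T\sum_{t=1}^T\langle\xi_t,f_t-f^*\rangle\le\frac{B^2}{2\eta T}+\frac{2\eta}{\pi_c^2}=\frac{2B}{|\pi_c|\sqrt T}\le\frac\varepsilon2.\tag{5}$$

Suppose that $f_t$ fails on $(x,y)$ at $v$. Since $v\in\Delta$,
$$\langle G(f_t,x,y),f_t-f^*\rangle=yf^*(x+Av)-yf_t(x+Av)\ge1-\ell^*(x,y)-\tau .$$
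If $f_t$ does not fail, the left side is zero. In both cases it is at least $\mathbf 1\{f_t\text{ fails}\}-\ell^*(x,y)-\tau$.

The points drawn in iteration $t$ are independent of $f_t$. The first identity in (1) therefore turns the signed SDU average into an expectation over the labeled distribution:
$$\mathbb E\big[\langle\xi_t,f_t-f^*\rangle\mid f_t\big]=\mathbb E_{(x,y)}\langle G(f_t,x,y),f_t-f^*\rangle\ge\mathrm{Fail}(f_t)-\mathbb E\ell^*-\tau .$$
Combine this with (5) and take the infimum over $f^*$. □

### E.1 Proof of Theorems 4 and 5

Since $2/q\le0.4\alpha$ and $K=O_q(m\log m)$, we have $\Lambda=O_\alpha(m^{1+\alpha/2})$. Every iterate has norm at most $B$ and at most $6T$ kernel terms.

In Variant I, Theorems 2(a) and 3 give $\mathrm{Err}_{1/(10\Lambda)}(h_{f,1})\le\mathrm{Fail}(f)$. If $M(z)\ge\tau/2$, all maximizers are prominent, and otherwise Algorithm 2 outputs $+1$. So Algorithm 2 computes $h_{f,1}$. Training makes $3T$ calls to Search, while prediction and certification make one each. Lemma 5 now gives Theorem 4.

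In Variant II, Theorem 2(b) gives $\mathrm{Err}_{1-\beta}(h_{f,\beta})\le\mathrm{Fail}(f)$. We can enumerate $Q$ and $V$, because
$$|Q|\le(2N+1)^n,\qquad|V|\le(2N+1)^K,\qquad K\le n=O_\alpha(m^{2+\alpha}/\beta^2).$$
Lemma 5 and the bounds on $m$ after (2) give Theorem 5. □

### E.2 Proof of Corollary 1

Build $V$ and $Q$ from the given degree $m$ with $q=1$, and set $\tau=1$. The proof of Theorem 2(b) uses the norm bound and (2) only through Lemma 2. For a polynomial of degree at most $m$, that lemma holds with zero error. So Theorem 2(b) applies to such polynomials.

Given $T$ labeled examples, let $P$ minimize the Euclidean norm of its $D=\binom{d+m}m$ coefficients subject to
$$y_iP(x_i+Av)\ge1\qquad(1\le i\le T,\ v\in Q).$$
A multiple of $P^*$ is feasible, and the minimizer is unique.

Now consider the same program on $T+1$ i.i.d. examples. By the KKT conditions and Carathéodory's theorem for cones, at most $D$ constraints determine its solution. Hence at most $D$ examples violate the solution computed from the other $T$. By exchangeability, a fresh example violates the constraints for $P$ with probability at most $D/(T+1)\le\varepsilon$. Theorem 2(b) completes the proof with $h=h_{P,\beta}$. □

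## F PROOFS OF THE PROPOSITIONS

We use the fact that the functions $x^\nu e^{-\|x\|_2^2/2}/\sqrt{\nu!}$ are orthonormal in $\mathcal H$ (Steinwart et al., 2006).

### F.1 Proof of Proposition 1

Let $\sigma=6/B\le1/4$ and $d=1+\lceil4/\sigma^2\rceil$. Let $u$ be the unit vector with first coordinate zero and all other coordinates equal and positive. Place class $y$ at $x_y=y\sigma(e_1+u)$.

The function $f^*(x)=B\langle u,x\rangle e^{-\|x\|_2^2/2}$ has norm $B$. For $\theta\in\Delta$ we have $y\langle u,x_y+\theta\rangle\ge\sigma/2$ and $\|x_y+\theta\|_2^2\le2$. Thus $yf^*(x_y+\theta)\ge3/e>1$, and $\mathrm{OPT}=0$.

Let $\rho=2\sigma$. Both $x_+$ and $x_-$ are within Euclidean distance $\rho$ of the origin. The feature-space certificate at $x_y$ therefore implies $yf(0)>0$, which cannot hold for both labels.

If $f$ is a combination of $k(x_+,\cdot)$ and $k(x_-,\cdot)$, its sign at $x$ depends only on $\langle e_1+u,x\rangle$. This quantity is zero at both attacked points $x_y-y\rho e_1$, so one of them is misclassified. □

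### F.2 Proof of Proposition 2

Take a graph on $d$ vertices with adjacency matrix $E$, and an integer $1\le\kappa<d$. Put $t=20d^5$, $B=t^5$ and
$$p(x)=\sum_{i,j}\big(\kappa(I+E)_{ij}-1\big)x_i^2x_j^2,\qquad f(x)=\big(2+3d^3t^4p(x)\big)e^{-\|x\|_2^2/2}.$$
The squared norm of $p(x)e^{-\|x\|_2^2/2}$ is at most $24d^3+8d^4\le36d^4$. Hence $\|f\|_{\mathcal H}\le2+18d^5t^4\le B$.

Suppose that the independence number is at most $\kappa$. The Motzkin–Straus theorem gives $\kappa\,u^\top(I+E)u\ge(\sum_iu_i)^2$ for all $u\ge0$. Then $p\ge0$, and $f\ge2e^{-1/2}>1$ on $\Delta$.

Otherwise, let $x$ equal $1/(t(\kappa+1))$ on an independent set of size $\kappa+1$, and zero elsewhere. Then $\|x\|_1=B^{-1/5}$ and $p(x)=-t^{-4}(\kappa+1)^{-3}$, so $f(x)<0$. Distinguishing the two cases thus decides the independent set problem. □
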